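\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\LWE}{\mathsf{LWE}}
\newcommand{\SLWE}{\mathsf{SLWE}}
\newcommand{\Out}{\mathsf{Out}}

\title{Near-Optimal Computational Hardness of Agnostically Learning\\ Intersections of Halfspaces with Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial regression agnostically learns intersections of $k$ halfspaces in $\R^n$ under the Gaussian distribution, to excess error $\eps$, in time $n^{\tilde O(\log(2k)/\eps^2)}$. Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis showed that Statistical Query algorithms essentially cannot avoid the $\log k$ in the exponent. For general algorithms, the known reductions give no superpolynomial bound at constant $\eps$.

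We prove that regression is nearly optimal among \emph{all} algorithms. If Learning with Errors (LWE) is exponentially hard, then for $k\le n$ and $n^{-0.004}\le\eps\le0.49$ the exponent $\log(2k)/\eps^2$ is tight up to factors polynomial in $\log\log n$ and $\log(1/\eps)$. Under a subexponential LWE assumption, even weak learning is impossible in polynomial time, and this holds when the best intersection has error $o(1)$. The reduction builds its labels as a bounded martingale with one step, and one independent secret, per facet. This keeps the marginal exactly Gaussian while $k$ tiny pseudorandom signals add up to a label that almost equals the target.
\end{abstract}

\section{Introduction}

An intersection of halfspaces, that is, a convex polyhedron, is one of the simplest nonlinear classifiers. Learning one is believed to be intractable when the examples have an arbitrary distribution, so the Gaussian distribution has become the standard setting for positive results. We study the \emph{agnostic} version of this problem. The examples are standard Gaussian vectors in $\R^n$, the labels are arbitrary, and the learner must predict within $\eps$ of the error of the best intersection of $k$ halfspaces.

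The fastest known algorithm is $L^1$ polynomial regression \cite{KKMS}. Klivans, O'Donnell and Servedio \cite{KOS} showed that it runs in time $n^{O(\log(2k)/\eps^4)}$. Pesenti, Slot and Wiedmer \cite{PSW} improved the exponent to $O(\log(2k)\log(1/\eps)/\eps^2)$. For polynomially many halfspaces, this is quasi-polynomial time even when $\eps$ is constant.

The evidence that the dependence on $k$ is necessary comes from the Statistical Query (SQ) model. Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ} proved an SQ lower bound with exponent $\tilde\Omega(\sqrt{\log k}/\eps)$, and Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis \cite{HSSV} raised it to $\tilde\Omega(\log k+1/\eps^2)$. These bounds do not apply to algorithms that inspect individual examples. The reductions that do apply \cite{KK,DKR,Tie23} use a single halfspace and need $\eps\to0$. To our knowledge, no standard assumption was known to exclude a $\poly(n,k)$-time algorithm with excess error $0.01$.

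We exclude such an algorithm, and determine the exponent up to lower-order factors, using the Learning with Errors problem \cite{Reg}.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Suppose that LWE in dimension $\ell$ requires time $2^{\Omega(\ell)}$. Let $k\le n$ and $n^{-0.004}\le\eps\le0.49$. Every algorithm that agnostically learns intersections of $k$ halfspaces to excess error $\eps$ under Gaussian marginals takes time
\[
n^{\tilde\Omega(\log(2k)/\eps^2)-O(1)},
\]
where $\tilde\Omega$ hides factors polynomial in $\log\log n$ and $\log(1/\eps)$.
\end{theorem}

For $k=n$ and constant $\eps$, the lower bound is $n^{\Omega(\log n/(\log\log n)^2)}$ and the upper bound is $n^{O(\log n)}$. The learner may output any efficiently evaluable hypothesis. Note also that our exponent is the product of $\log k$ and $1/\eps^2$, whereas the bound of \cite{HSSV} has their sum.

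The problem stays hard when the labels are almost noiseless and the learner only has to beat random guessing. This needs a weaker assumption.

\begin{theorem}[Informal version of Corollary~\ref{cor:weak}]\label{thm:informal-weak}
Suppose that LWE requires time $2^{\ell^\beta}$ for some $\beta\in(1/2,1)$, and let $0<b<2-1/\beta$. No polynomial-time algorithm achieves error $1/2-1/n$ under Gaussian marginals, even given the promise that some intersection of $\sqrt n$ halfspaces has error at most $2^{-(\log n)^b}$.
\end{theorem}

\subsection{Techniques}

The reductions of \cite{DKR,Tie23} label an example by a periodic function of one hidden projection, and their hardness grows with the frequency $\omega$. A convex set meets each line in an interval, so such a label has correlation $O(1/\omega)$ with every convex set. More facets therefore do not help. The labels of \cite{HSSV} do correlate well with a polytope, but they come from a limiting process with no evident connection to a cryptographic problem.

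Our target is an orthant $\{z_1\le\theta,\dots,z_k\le\theta\}$ of measure $1/2$. Each $z_i$ is a normalized sum of $r$ secret coordinates, and each facet is violated with probability about $1/k$. We reduce from LWE with an $r$-sparse secret in three steps.

\begin{enumerate}
\item[(a)] We call a function $\psi$ of $r$ secret coordinates \emph{plantable} if LWE samples can be converted into Gaussian samples reweighted by $1+\beta\psi$, for a coefficient $\beta$ of our choice.

\item[(b)] We let the probability of a positive label evolve as a martingale in $[0,1]$. Its $i$th step is a multiple of $\psi$, evaluated on the secret coordinates of facet $i$. The examples themselves are exactly Gaussian. Given the earlier secrets, the reduction can compute the coefficient of step $i$, draw the label first, and then plant that step. A hybrid argument removes the steps one at a time, starting from the last.

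\item[(c)] We construct plantable functions that are concentrated on the rare event that a facet is approached or violated. For constant $\eps$, we use the fact that a violation almost always makes all $r$ secret coordinates large. For small $\eps$, we average sine waves of random frequencies so that they cancel away from the facet.
\end{enumerate}

\subsection{Related work}

The SQ bounds of \cite{DKPZ,HSSV} rest on the notion of approximate resilience from \cite{DFTWW}. Our martingale keeps the label function bounded, which is the role of iterated truncation in \cite{HSSV}. The orthant is the example used in \cite{DKPZ}.

For one Gaussian halfspace, Klivans and Kothari \cite{KK} obtained an $n^{\Omega(\log(1/\eps))}$ lower bound from sparse noisy parities. Diakonikolas, Kane and Ren \cite{DKR} and Tiegel \cite{Tie23} obtained much stronger bounds from continuous LWE \cite{BRST,GVV}. The bound of \cite{DKR} has exponent nearly $1/(\eps^2\log n)$ and requires $\eps\le(\log n)^{-1/2-\Omega(1)}$. Huang and Juba \cite{HJ} treat homogeneous halfspaces. The hardness results for intersections in \cite{KS,DV,Tie24,Var} hold without label noise, but use non-Gaussian marginals.

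Several of our tools are borrowed. The hardness of sparse-secret LWE is due to Gupte, Vafa and Vaikuntanathan \cite{GVV}, following \cite{GKPV,Mic}. We reprove the form we need. Vardi \cite{Var} also uses a secret that selects one entry from each of several tables. Passing from discrete to Gaussian samples entry by entry is in the spirit of \cite{KK} and of rejection kernels \cite{BBH}. Letting one summand erase a sum by contributing a uniform value is a standard device in secure computation; see, for example, \cite{HIKR}.

\subsection{Organization}

Section~\ref{sec:labels} carries out steps (a) and (b). Section~\ref{sec:constant} treats constant excess error and proves Theorem~\ref{thm:informal-weak}. Section~\ref{sec:small} treats small excess error and proves Theorem~\ref{thm:informal}. Appendix~\ref{app:discussion} discusses consequences and limitations, and Appendix~\ref{app:lwe} reduces LWE to its sparse version.

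\section{Preliminaries}

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{Functions in Gaussian space}

Let $\gamma$ be the standard Gaussian measure on $\R$, and let $\varphi$ be its density. Norms and inner products of functions of $t\in\R^r$ are taken in $L^2(\gamma^r)$. Let $E_j$ be the operator that averages over $t_j$, and put $\Pi=\prod_{j=1}^r(\mathrm{Id}-E_j)$. The $E_j$ are commuting orthogonal projections, so
\begin{equation}\label{eq:proj}
\|\Pi g\|\le\|g\|,\qquad \|g-\Pi g\|^2\le\sum_{j=1}^r\|E_jg\|^2 .
\end{equation}

Given $k\ge1$, let $p=1-2^{-1/k}$, define $\theta\ge0$ by $\gamma((\theta,\infty))=p$, and put $\tau=\theta+1$. Elementary estimates and the Mills ratio bounds give
\begin{equation}\label{eq:mills}
\frac1{2k}\le p\le\frac p{1-p}\le\frac1k,\qquad
\frac{\varphi(\theta)}\tau\le p\le\frac{2\varphi(\theta)}\tau,\qquad
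\tau^2=\Theta(\log(2k)).
\end{equation}
For $t\in\R^r$ we write
\[
z(t)=\frac{t_1+\dots+t_r}{\sqrt r},\qquad
\Out(t)=\mathbf 1[z(t)>\theta],\qquad
\psi_*=\frac{\Out-p}{1-p}.
\]
Then $\psi_*$ has mean zero and $\|\psi_*\|^2=p/(1-p)\le1/k$.

\subsection{Agnostic learning under Gaussian marginals}

A learner receives independent examples $(x,y)\in\R^n\times\{-1,1\}$ from a distribution under which $x\sim\gamma^n$. The error of a hypothesis $h$ is $\Pr[h(x)\ne y]$, and $\OPT$ is the infimum of the errors of intersections of at most $k$ halfspaces. An algorithm \emph{achieves} a given error if its hypothesis has at most that error with probability at least $2/3$. An agnostic learner with excess error $\eps$ achieves error $\OPT+\eps$ on every such distribution.

A time bound $T$ applies both to learning and to evaluating the hypothesis at a point. Algorithms read real numbers bit by bit. As usual, we describe reductions in exact real arithmetic. Their decisions about real numbers are threshold comparisons involving continuous random variables of bounded density. Using polynomially many bits, and stopping rejection samplers after polynomially many trials, therefore changes the output distribution negligibly.

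\subsection{Learning with Errors}

Let $q$ be the least prime with $q\ge\ell^6$. Let $\chi$ be the discrete Gaussian of width $C\sqrt\ell$, conditioned on $[-\ell^2,\ell^2]$. The conditioning removes mass $e^{-\Omega(\ell^3)}$ and is only a convenience. The problem $\LWE_\ell$ is to distinguish uniform samples in $\Z_q^\ell\times\Z_q$ from samples $(d,\langle a,d\rangle+e)$. Here the secret $a\in\Z_q^\ell$ is uniform and fixed, and each sample uses a fresh uniform $d$ and a fresh $e\sim\chi$.

We say that LWE is \emph{$S(\ell)$-hard} if, for all large $\ell$, no algorithm running in time $S(\ell)$ has advantage $1/S(\ell)$. Numerical parameters may be hard-wired into the algorithm; our reductions are otherwise uniform. Regev \cite{Reg} gave a quantum reduction to LWE from worst-case lattice problems with polynomial approximation factors, for which only exponential-time algorithms are known. Hardness $2^{\ell^\beta}$ for every $\beta<1$ is assumed in \cite{DKR}. Exponential hardness assumptions appear in \cite{BBTV,Var}.

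\begin{definition}[Sparse-secret LWE]
The problem $\SLWE(r,w,q,\nu)$ has a uniform secret $s\in[w]^r$. A \emph{structured} sample is a uniform table $u\in\Z_q^{r\times w}$ together with $b=\sum_{j}u_{j,s_j}+e$, where $e\sim\nu$. The task is to distinguish structured samples from uniform ones. The parameters are \emph{admissible} if $r\ge2$, $q\ge8r^2$, and $\nu$ is an efficiently samplable symmetric distribution on integers of absolute value at most $q/(8r^2)$.
\end{definition}

\begin{lemma}\label{lem:sparse}
Let $n$ be large, $w=\lfloor n^{0.4}\rfloor$ and $C\le r\le n^{0.01}$. There are admissible $q\le n$ and $\nu$, and a dimension
\[
\ell=\Theta\!\left(\frac{r\log n}{\log(r\log n)}\right),
\]
with the following property. A time-$S$ distinguisher for $\SLWE(r,w,q,\nu)$ with advantage $1/n$ yields a distinguisher for $\LWE_\ell$ with time $(nS)^{O(1)}$ and advantage $(nS)^{-O(1)}$.
\end{lemma}

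The proof is in Appendix~\ref{app:lwe}. From now on, $r,w,q,\nu$ are admissible and $krw\le n$. We say that a time-$T$ learner \emph{breaks $\SLWE$} if it yields a distinguisher with time $\poly(n,q,T)$ and advantage at least $1/(3k)$.

\section{Pseudorandom labels from plantable functions}\label{sec:labels}

This section reduces the construction of hard labels to a question about a single facet.

\begin{definition}\label{def:plantable}
Let $B\ge1$. A \emph{scheme} consists of a group $\G=\Z_q^m$, randomized maps $\pi_1,\dots,\pi_r:\R\to\G$, and a function $\rho:\G\to[-1/B,1]$ of mean zero. It is \emph{balanced} if each $\pi_j$ sends $\gamma$ to the uniform distribution on $\G$. The \emph{signal} of a random scheme is
\begin{equation}\label{eq:signal}
\psi(t)=\E\,\rho\big(\pi_1(t_1)+\dots+\pi_r(t_r)+e\big),
\end{equation}
where the expectation is over the scheme, the independent coins of the maps, and $e\sim\nu^m$. A function is \emph{$B$-plantable} if it is the signal of an efficient random balanced scheme.
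\end{definition}

Here \emph{efficient} means two things. The scheme can be sampled, and $\rho(g)$ and the ratios $|\G|\Pr[\pi_j(t_j)=g]$ can be evaluated, in time $\poly(n,q)$. Also, $m$, $B$ and these ratios are at most $\poly(n,q)$. Rejection sampling then lets us draw $\pi_j(t_j)$ given $t_j$, and draw $t_j\sim\gamma$ given the value of $\pi_j(t_j)$. Every plantable function has mean zero.

Fix a $B$-plantable $\psi$. Arrange $krw$ coordinates of $x\in\R^n$ into $k$ tables $x^1,\dots,x^k\in\R^{r\times w}$. Given secrets $s=(s^1,\dots,s^k)$ with $s^i\in[w]^r$, let $t^i=(x^i_{j,s^i_j})_{j\le r}$. The target is
\[
f_s(x)=1\quad\Longleftrightarrow\quad z(t^i)\le\theta\ \text{ for all } i\le k ,
\]
with $f_s(x)=-1$ otherwise. It is an intersection of $k$ halfspaces, and $\Pr[f_s=1]=1/2$.

We define a distribution $\mathcal D_s$ on labeled examples as follows. Draw $x\sim\gamma^n$. Let $Y_i$ be the average of $100k^2$ independent draws of the random variable inside the expectation in \eqref{eq:signal}, taken at $t=t^i$. Thus
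\begin{equation}\label{eq:Y}
-1/B\le Y_i\le1,\qquad \E[Y_i\mid t^i]=\psi(t^i),\qquad \E\big(Y_i-\psi(t^i)\big)^2\le\frac1{100k^2}.
\end{equation}
Put $\sigma(G)=\min\{G,B(1-G)\}$ and define
\begin{equation}\label{eq:martingale}
G_0=\tfrac12,\qquad G_i=G_{i-1}-\sigma(G_{i-1})\,Y_i .
\end{equation}
The pairs $(t^i,Y_i)$ are independent and $\E Y_i=0$, so $(G_i)$ is a martingale. By \eqref{eq:Y} it stays in $[0,1]$. Finally, set $y=1$ with probability $G_k$, and $y=-1$ otherwise.

The next two lemmas say that these labels are unpredictable, and that they follow $f_s$ when $\psi$ follows one facet.

\begin{lemma}\label{lem:hybrid}
An algorithm that achieves error $1/2-1/n$ on $\mathcal D_s$ for every $s$ breaks $\SLWE$.
\end{lemma}

\begin{lemma}\label{lem:accuracy}
The following hold under $\mathcal D_s$.
\begin{enumerate}
\item[(i)] If $\|\psi-\psi_*\|\le\eta/\sqrt k$ with $k^{-1/2}\le\eta\le1$, then $\Pr[f_s(x)\ne y]\le2/B+C\eta$.
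\item[(ii)] If $B=3$, $\|\psi\|^2\le1/(100k)$ and $\langle\psi,\Out\rangle\ge0$, then $\Pr[f_s(x)\ne y]\le\frac12-\frac k{16}\langle\psi,\Out\rangle$.
\end{enumerate}
\end{lemma}

Our schemes will at first be only approximately balanced. They can be corrected exactly, so this imbalance does not accumulate over the learner's examples.

\begin{lemma}\label{lem:balance}
Let $\kappa>0$, and let $\Psi$ be the signal of a random scheme that always satisfies
\[
\Pr_{t_j\sim\gamma}[\pi_j(t_j)=g]\le\frac{1+\kappa}{|\G|}\qquad\text{for all $j$ and $g$.}
\]
Then $(1+\kappa)^{-r}\,\Pi\Psi$ is the signal of a random balanced scheme with the same $\rho$. The new scheme is efficient if the old one is and the displayed probabilities can be evaluated efficiently.
\end{lemma}

\begin{proof}
Fix the scheme. Let $\mu_{j,t_j}$ be the law of $\pi_j(t_j)$, let $\mu_j$ be its average over $t_j\sim\gamma$, and let $U$ be uniform on $\G$. Replace $\pi_j(t_j)$ by a draw from
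\[
U+\frac{\mu_{j,t_j}-\mu_j}{1+\kappa}.
\]
By hypothesis this is a probability distribution, and its average over $t_j$ is $U$. Expand the convolution of these $r$ distributions. Every term with a factor $U$ contributes zero to \eqref{eq:signal}, because $\rho$ has mean zero. The remaining term applies $(1+\kappa)^{-r}\prod_j(\mathrm{Id}-E_j)$ to the old signal. Now average over the scheme. The efficiency claim is immediate from the formula.
\end{proof}

\subsection{Planting one step at a time (Proof of Lemma~\ref{lem:hybrid})}

We first describe a planting procedure. Given $\beta\in[-1,B]$ and access to samples, it outputs a table $X\in\R^{r\times w}$ with two properties.
\begin{itemize}
\item If the samples are uniform, then $X$ is standard Gaussian.
\item If they are structured with secret $s^*$, then $X$ has density $1+\beta\psi\big((X_{j,s^*_j})_{j}\big)$ relative to the standard Gaussian.
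\end{itemize}

Draw a balanced scheme, and stack $m$ samples into $(u,b)\in\G^{r\times w}\times\G$. Draw $g\in\G$ with probability $(1+\beta\rho(g))/|\G|$. This is a distribution because $\rho$ has mean zero and $\beta\rho\ge-1$. Add $g-b$ to every entry in the first row of $u$, and call the result $u'$. Independently for each $(j,v)$, draw $X_{j,v}\sim\gamma$ conditioned on $\pi_j(X_{j,v})=u'_{j,v}$.

For uniform samples, $u'$ is uniform. By balance, $(X,u')$ is then distributed as a Gaussian table together with its entrywise image under the maps $\pi_j$. This gives the first property.

For structured samples, fix $g$ and the noise vector $e$. The map $u\mapsto u'$ is $|\G|$-to-one onto the set $\{u':\sum_ju'_{j,s^*_j}+e=g\}$, so $u'$ is uniform on that set. Averaging over $g$ and $e$, the density of $u'$ relative to uniform is
\[
1+\beta\,\E_e\,\rho\Big(\sum_ju'_{j,s^*_j}+e\Big).
\]
The joint law of $(X,u')$ is the law from the uniform case multiplied by this factor. Averaging over $u'$ given $X$, and then over the scheme, gives the second property.

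\medskip
For $0\le i\le k$, define $\mathcal D_s^{(i)}$ like $\mathcal D_s$, but with $y=1$ drawn with probability $G_i$. Then $\mathcal D_s^{(k)}=\mathcal D_s$, and the labels of $\mathcal D_s^{(0)}$ are independent fair coins.

Consider the following test. Run the learner, evaluate its hypothesis on $Cn^2$ fresh examples, and accept if the empirical error is at most $1/2-1/(2n)$. The time bound $T$ is enforced throughout. Let $P_i$ be the acceptance probability on $\mathcal D_s^{(i)}$ for uniform $s$. Hoeffding's inequality gives $P_k\ge2/3-1/12$ and $P_0\le1/12$, so $P_k-P_0\ge1/2$.

The distinguisher picks $i\in[k]$ and $s^1,\dots,s^{i-1}$ uniformly. It runs the test on examples that it generates as follows.
\begin{enumerate}
\item Draw all coordinates outside table $i$ from $\gamma$. Use the known secrets to generate $G=G_{i-1}$.
\item Set $y=1$ with probability $G$, and $y=-1$ otherwise.
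\item Generate table $i$ by the planting procedure, using fresh samples and the coefficient
\[
\beta=-\frac{\sigma(G)}G\ \text{ if } y=1,\qquad \beta=\frac{\sigma(G)}{1-G}\ \text{ if } y=-1 .
\]
\end{enumerate}
In both cases $\beta\in[-1,B]$. With uniform samples, these examples come from $\mathcal D_s^{(i-1)}$. With structured samples, let $s^i$ be their secret. Given step 1, the joint density of table $i$ and the label is
\[
G-\sigma(G)\psi(t^i)\ \text{ for } y=1,\qquad 1-G+\sigma(G)\psi(t^i)\ \text{ for } y=-1 .
\]
By \eqref{eq:Y} and \eqref{eq:martingale}, this is exactly the law under $\mathcal D_s^{(i)}$. The advantage is therefore $\frac1k\sum_i(P_i-P_{i-1})\ge1/(2k)$, which leaves room for the negligible loss from finite precision. \qed

\subsection{Tracking the orthant (Proof of Lemma~\ref{lem:accuracy})}

Write $Y_i^*=\psi_*(t^i)$, and consider the martingales
\[
F_i=\frac12\prod_{l\le i}(1-Y_l^*),\qquad M_i=\frac12\prod_{l\le i}(1-Y_l).
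\]
Since $1-\psi_*=(1-\Out)/(1-p)$ and $(1-p)^k=1/2$, we have $F_i=\Pr[f_s=1\mid t^1,\dots,t^i]\in[0,1]$. Let $\iota$ be the first index with $M_\iota>B/(B+1)$, or $\iota=k$ if there is none. As $\sigma(G)=G$ for $G\le B/(B+1)$, we have $G_i=M_i$ for $i\le\iota$.

\paragraph{Part (i).} Condition on the first $\iota$ steps. If $\iota=k$, then $F_k\in\{0,1\}$ and the probability that $f_s\ne y$ is $|M_k-F_k|$. If $\iota<k$, a disagreement requires $y=-1$ or $f_s=-1$. Its probability is then at most
\[
(1-M_\iota)+(1-F_\iota)\le 2/B+|M_\iota-F_\iota| .
\]
Put $Z_i=M_i-F_i$. By optional stopping, $\Pr[f_s\ne y]\le2/B+(\E Z_k^2)^{1/2}$. The increments of $Z$ are $-Z_{i-1}Y_i-F_{i-1}(Y_i-Y_i^*)$, so
\[
\E Z_i^2\le(1+2\E Y_i^2)\,\E Z_{i-1}^2+2\E(Y_i-Y_i^*)^2 .
\]
The hypothesis and \eqref{eq:Y} give $\E(Y_i-Y_i^*)^2\le2\eta^2/k$, and hence $\E Y_i^2\le6/k$. Iterating from $Z_0=0$ gives $\E Z_k^2\le C\eta^2$.

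\paragraph{Part (ii).} Now $\E Y_i^2\le0.02/k$, so $\mathrm{Var}(M_k)\le(e^{0.02}-1)/4$. By Doob's inequality, with probability at least $3/4$ all $M_i$ lie in $[1/4,3/4]$. On this event, $\sigma(G_i)=G_i\ge1/4$ for all $i$. On the event $f_s=1$, which has probability $1/2$, we have $F_i\ge1/2$ for all $i$. Both events hold with probability at least $1/4$, so $\E[\sigma(G_i)F_i]\ge1/32$. By orthogonality of martingale increments,
\[
\mathrm{Cov}(G_k,F_k)=\sum_{i=1}^k\E[\sigma(G_{i-1})F_{i-1}]\,\langle\psi,\psi_*\rangle\ge\frac k{32}\langle\psi,\Out\rangle .
\]
Here we used $\langle\psi,\psi_*\rangle=\langle\psi,\Out\rangle/(1-p)$. Finally,
\[
\Pr[f_s\ne y]=\E[G_k+F_k-2G_kF_k]=\tfrac12-2\,\mathrm{Cov}(G_k,F_k),
\]
which proves the claim. \qed

\section{Hardness of learning to constant excess error via rare coordinates}\label{sec:constant}

In this section we show that weak learning is hard even at a very small noise rate.

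\begin{theorem}\label{thm:weak}
Let $0<\alpha<1/2$ and $\log k\ge Cr\log(r/\alpha)$. An algorithm that achieves error $1/2-1/n$ whenever $\OPT\le\alpha$ breaks $\SLWE(r,w,q,\nu)$.
\end{theorem}

The theorem rests on the fact that the indicator of a violated facet is almost plantable.

\begin{lemma}\label{lem:facet}
Let $0<\delta<1/2$ and $\log k\ge Cr\log(r/\delta)$. There is a $(1/\delta)$-plantable $\psi$ with $\|\psi-\psi_*\|\le7\sqrt{\delta/k}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $\delta=c\alpha^2$. By Lemma~\ref{lem:facet} and Lemma~\ref{lem:accuracy}(i) with $\eta=7\sqrt\delta$, every $\mathcal D_s$ has $\OPT\le2\delta+C\sqrt\delta\le\alpha$. Now apply Lemma~\ref{lem:hybrid}.
\end{proof}

\begin{corollary}[Formal version of Theorem~\ref{thm:informal-weak}]\label{cor:weak}
Let $k=\lfloor\sqrt n\rfloor$, and consider algorithms that achieve error $1/2-1/n$ whenever $\OPT\le\alpha$.
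\begin{enumerate}
\item[(i)] Suppose LWE is $2^{\ell^\beta}$-hard for some $\beta\in(1/2,1)$. If $\alpha=2^{-(\log n)^b}$ with $0<b<2-1/\beta$, then no such algorithm runs in polynomial time.
\item[(ii)] Suppose LWE is $2^{\Omega(\ell)}$-hard. If $\alpha=1/\log n$, then every such algorithm takes time $n^{\Omega(\log n/(\log\log n)^2)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:weak} with Lemma~\ref{lem:sparse}. For (i), take $r=\lceil(\log n)^a\rceil$ with $1/\beta-1<a<1-b$. Then $r\log(r/\alpha)=o(\log k)$ and $\ell^\beta=(\log n)^{(1+a)\beta-o(1)}=\omega(\log n)$. For (ii), take $r=\lfloor c\log n/\log\log n\rfloor$, which gives $\ell=\Theta((\log n/\log\log n)^2)$.
\end{proof}

\subsection{Planting one facet (Proof of Lemma~\ref{lem:facet})}

Put $\lambda=\theta/\sqrt r$ and $I=[\lambda/2,3\lambda/2]$. By \eqref{eq:mills} and the hypothesis, $\lambda^2\ge C\log(r/\delta)$ for a constant $C$ as large as we wish. Also $p\le1/k\le\delta$.

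\paragraph{A violation puts every coordinate in $I$.} We claim that for each $j$,
\begin{equation}\label{eq:window}
\gamma(I)\le e^{-\lambda^2/8}\le\frac\delta r,\qquad
\Pr[z(t)>\theta,\ t_j\notin I]\le\frac{\delta p}r .
\end{equation}
The first bound is the Gaussian tail bound. For the second, write $t_j=z/\sqrt r+W_j$, where $W_j$ is a centered Gaussian of variance less than one that is independent of $z=z(t)$. If $\theta<z\le5\theta/4$ and $|W_j|\le\lambda/4$, then $t_j\in I$. Moreover, $\Pr[z>5\theta/4]\le pe^{-\theta^2/4}$. The probability in question is thus at most $p(e^{-\theta^2/4}+2e^{-\lambda^2/32})\le\delta p/r$.

\paragraph{The scheme.} A coordinate in $I$ will send its own digits, and any other coordinate will send a uniform value. Let $L=r\lambda/\delta$, and let $H$ be the least integer with $r^H\ge2L\lambda$. Thus $r^H\le2r^2\lambda^2/\delta$. Put $\G=\Z_q^{2H}$ and $\Delta=\lfloor q/r^2\rfloor$.

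If $t_j\notin I$, let $\pi_j(t_j)$ be uniform on $\G$. If $t_j\in I$, write
\[
\lfloor Lt_j\rfloor=\sum_{h=0}^{2H-1}d_{j,h}\,r^h,\qquad d_{j,h}\in\{0,\dots,r-1\}.
\]
The digits with $h\ge H$ vanish, because $Lt_j<r^H$. Let coordinate $h$ of $\pi_j(t_j)$ be $\Delta d_{j,h}$ plus an independent uniform integer in $[0,q/(8r^3)]$.

Say that $g\in\G$ \emph{decodes} to $(d_h)\in\{0,\dots,r(r-1)\}^{2H}$ if each $g_h$ is within $q/(4r^2)$ of $\Delta d_h$ modulo $q$. The points $\Delta d$ are at least $\Delta>q/(2r^2)$ apart modulo $q$, so the decoding is unique when it exists. Let $V$ be the set of $g$ that decode to a vector with $d_h=0$ for all $h\ge H$. For $g\in V$, put
\[
\rho(g)=\mathbf 1\Big[\sum_hd_hr^h>Lr\lambda\Big].
\]
Outside $V$, let $\rho$ be the constant that makes its mean zero. Looking only at the top $H$ coordinates, we get
\[
\frac{|V|}{|\G|}\le\Big(\frac1{2r^2}+\frac1q\Big)^H\le r^{-2H}\le\frac\delta2 .
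\]
Hence this constant lies in $[-\delta,0]$, and $\rho$ takes values in $[-\delta,1]$.

\paragraph{Its signal.} If some $t_j\notin I$, then $\sum_j\pi_j(t_j)+e$ is uniform and $\rho$ averages to zero. Otherwise, in each coordinate, the added integers and the noise $e$ contribute at most $q/(8r^2)+q/(8r^2)$ in absolute value. The sum then decodes to $d_h=\sum_jd_{j,h}$. The signal is therefore exactly
\[
\Psi(t)=\mathbf 1[t\in I^r]\cdot\mathbf 1\Big[\sum_j\lfloor Lt_j\rfloor>Lr\lambda\Big].
\]

The scheme is nearly balanced because $I$ is rare. Each added integer has at least $q/(8r^3)$ possible values, and $8r^3\le r^6$. So for every $g$,
\[
|\G|\Pr_{t_j\sim\gamma}[\pi_j(t_j)=g]\le1+\gamma(I)\,r^{12H}\le1+e^{-\lambda^2/8}\Big(\frac{2r^2\lambda^2}\delta\Big)^{12}\le1+\frac\delta r .
\]
The same estimate gives $r^{12H}\le e^{\lambda^2/8}\le k$. This bounds the ratios in the definition of efficiency, and lets us compute $\rho$ by enumerating digit vectors. The probabilities above are explicit in terms of Gaussian measures of intervals. By Lemma~\ref{lem:balance},
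\[
\psi=(1+\delta/r)^{-r}\,\Pi\Psi
\]
is $(1/\delta)$-plantable.

\paragraph{The distance to $\psi_*$.} We bound the four terms in
\[
\psi-\psi_*=(\psi-\Pi\Psi)+\Pi(\Psi-\Out)+(\Pi\Out-\Out)+(\Out-\psi_*).
\]

First, $0\le\Psi\le\Out$, so $\|\psi-\Pi\Psi\|\le\delta\|\Psi\|\le\delta\sqrt p$.

Second, $\Psi(t)=1$ whenever $t\in I^r$ and $z(t)\ge\theta+\sqrt r/L=\theta+\delta/\theta$. By \eqref{eq:window}, \eqref{eq:mills} and $\theta\ge1$,
\[
\|\Psi-\Out\|^2\le\delta p+\delta\varphi(\theta)/\theta\le3\delta p .
\]

Third, let $t'$ be $t$ with its $j$th coordinate resampled. Splitting according to whether $t'_j\in I$, and using \eqref{eq:window},
\[
\|E_j\Out\|^2=\Pr[z(t)>\theta,\ z(t')>\theta]\le p\,\gamma(I)+\Pr[z(t')>\theta,\ t'_j\notin I]\le\frac{2\delta p}r .
\]
So $\|\Pi\Out-\Out\|^2\le2\delta p$ by \eqref{eq:proj}.

Fourth, $\|\Out-\psi_*\|\le p/(1-p)\le2\sqrt{\delta p}$.

The four norms sum to at most $(1+\sqrt3+\sqrt2+2)\sqrt{\delta p}\le7\sqrt{\delta/k}$. \qed

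\section{Hardness of learning to arbitrary excess error}\label{sec:small}

We now obtain the joint dependence on $k$ and $\eps$. Throughout this section, $D=\log(2k)/\eps^2$.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $n$ be large, $1\le k\le n$, $n^{-0.004}\le\eps\le0.49$ and $D\ge C$. Suppose that intersections of $k$ halfspaces can be agnostically learned to excess error $\eps$ under Gaussian marginals in time $T$. Then $\LWE_\ell$ has a distinguisher with time $(nT)^{O(1)}$ and advantage $(nT)^{-O(1)}$, for some
\[
\ell=\Omega\!\left(\frac{D\log n}{\log^3D\cdot\log(D\log n)}\right).
\]
In particular, if LWE is $2^{\Omega(\ell)}$-hard, then $T\ge n^{\Omega(D/(\log^3D\cdot\log(D\log n)))-O(1)}$. The factor $\log^3D$ improves to $\log D$ if $\eps$ is constant or if $\eps\le c/\log\log(16k)$.
\end{theorem}

The new ingredient is a plantable function that oscillates rapidly near a facet and is small elsewhere.

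\begin{lemma}\label{lem:wave}
Let $C\log(2\tau)\le K\le n$ and $\omega=\tau K$, and suppose that $r\le\omega^2/(64\log\omega)$. There is a $3$-plantable $\psi$ with
\[
\|\psi\|^2\le\frac1{100k},\qquad\langle\psi,\Out\rangle\ge\frac c{kK}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $k$ by $\min\{k,\lfloor\sqrt n\rfloor\}$ only makes the problem easier, and it changes $D$ by a constant factor. So assume $k\le\sqrt n$, and let $w=\lfloor n^{0.4}\rfloor$. In both cases below, $C\le r\le D\le n^{0.01}$. Hence $krw\le n$, and we can take $q$ and $\nu$ from Lemma~\ref{lem:sparse}.

Suppose first that $\eps\le c/\log\log(16k)$. Lemma~\ref{lem:wave} and Lemma~\ref{lem:accuracy}(ii) give distributions $\mathcal D_s$ with $\OPT\le1/2-c_1/K$, for an absolute constant $c_1$. Choose $K=c_1/(2\eps)$, which the bound on $\eps$ permits. Then $\omega^2=\Theta(D)$, so we may take $r=\Theta(D/\log D)$. The learner achieves error $1/2-\eps$, so it breaks $\SLWE$ by Lemma~\ref{lem:hybrid}.

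Otherwise $D=O(\log(2k)(\log\log(16k))^2)$, and in particular $k$ is large. Take $\alpha=0.005$ and
\[
r=\lfloor c\log k/\log\log k\rfloor=\Omega(D/\log^3D).
\]
For constant $\eps$ this is $\Omega(D/\log D)$. The learner achieves error $0.495$ whenever $\OPT\le\alpha$, so it breaks $\SLWE$ by Theorem~\ref{thm:weak}.

In both cases the advantage is at least $1/(3k)\ge1/n$, and Lemma~\ref{lem:sparse} completes the proof.
\end{proof}

\subsection{A wave localized at one facet (Proof of Lemma~\ref{lem:wave})}

Let $\zeta$ be a real random variable with density proportional to $e^{-\cosh\zeta}$. Put $W(v)=\E e^{i\zeta v}$, which is real and even, with $W(0)=1$. The density is entire, and for real $\zeta$ and $|b|\le1$,
\[
|e^{-\cosh(\zeta+ib)}|=e^{-\cos b\,\cosh\zeta}\le e^{-(\cosh\zeta)/2}.
\]
Shifting the contour of integration by $i\,\mathrm{sign}(v)$ therefore gives
\begin{equation}\label{eq:decay}
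|W(v)|+|W'(v)|+|W''(v)|\le Ce^{-|v|}.
\end{equation}

Take the random frequency $\xi=\tau(K+\zeta)$, and define
\[
h(z)=\E\sin\big(\xi(z-\theta)\big)=\sin(Kv)\,W(v),\qquad v=\tau(z-\theta).
\]
Let $\bar h$ be the same expectation with the extra factor $\mathbf 1[|\zeta|\le K/2]$. We view $h$ and $\bar h$ as functions of $t$ through $z=z(t)$. We will show that $h$ has the required norm and correlation up to scaling, that $\Pi\bar h$ is close to $h$, and that a constant multiple of $\Pi\bar h$ is plantable.

\paragraph{Norm and correlation.} Since $\varphi(\theta+u)\le\varphi(\theta)e^{\tau|u|}$,
\begin{equation}\label{eq:weighted}
\int e^{-2\tau|z-\theta|}\varphi(z)\,dz\le\frac{2\varphi(\theta)}\tau\le2p .
\end{equation}
Together with \eqref{eq:decay}, this gives $\|h\|\le C\sqrt p$.

Let $R(v)=W(v)\exp(-\theta v/\tau-v^2/(2\tau^2))$. Then $R(0)=1$, and $\int_0^\infty|R''|\le C$ by \eqref{eq:decay}. Integrating by parts twice,
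\begin{equation}\label{eq:corr}
\langle h,\Out\rangle=\frac{\varphi(\theta)}\tau\int_0^\infty\sin(Kv)R(v)\,dv
\ge\frac{\varphi(\theta)}\tau\Big(\frac1K-\frac C{K^2}\Big)\ge\frac p{4K}.
\end{equation}

\paragraph{Projection and truncation change little.} The hypotheses on $r$ and $K$ imply
\begin{equation}\label{eq:tiny}
e^{-\omega^2/(16r)}\le\omega^{-4},\qquad
\int_{|\zeta|>K/2}e^{-(\cosh\zeta)/2}\,d\zeta\le C\exp(-e^{K/2}/8)\le Ce^{-\tau^2}\omega^{-4}.
\end{equation}
By \eqref{eq:mills} we have $e^{-\tau^2}\le C\sqrt p$, so $\|h-\bar h\|\le C\omega^{-4}\sqrt p$.

Fix $j$, and put $z'=z-t_j/\sqrt r$ and $v'=\tau(z'-\theta)$. Averaging over $t_j$ multiplies a wave of frequency $\xi$ by $e^{-\xi^2/(2r)}$. Hence
\[
E_jh=\mathrm{Im}\Big(e^{iKv'}\,\E\big[e^{i\zeta v'}e^{-\tau^2(K+\zeta)^2/(2r)}\big]\Big).
\]
Shift the contour by $i\,\mathrm{sign}(v')$. The last factor now has modulus $\exp(-\tau^2((K+\zeta)^2-1)/(2r))$. This is at most $e^{-\omega^2/(16r)}$ when $|\zeta|\le K/2$, and at most $e^{\tau^2}$ everywhere. By \eqref{eq:tiny},
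\[
|E_jh|\le C\omega^{-4}e^{-\tau|z'-\theta|}.
\]
Since $r\ge2$, the density of $z'$ is at most $\sqrt2\,\varphi$. So \eqref{eq:weighted} gives $\|E_jh\|\le C\omega^{-4}\sqrt p$. By \eqref{eq:proj} and $r\le\omega^2$,
\[
\|\Pi\bar h-h\|\le\|\bar h-h\|+\|\Pi h-h\|\le C\omega^{-3}\sqrt p .
\]
Combining this with \eqref{eq:corr}, $\|\Out\|=\sqrt p$ and $\omega\ge K$, we obtain
\begin{equation}\label{eq:wave}
\|\Pi\bar h\|\le C\sqrt p,\qquad\langle\Pi\bar h,\Out\rangle\ge\frac p{8K}.
\end{equation}

\paragraph{The scheme.} Let $\G=\Z_q$, and let $a\le1/3$ be a small positive constant. Draw $\zeta$. If $|\zeta|>K/2$, use $\rho=0$ and maps with uniform output. Otherwise, put $L=q\xi/(2\pi\sqrt r)$, draw independent uniform $\vartheta_1,\dots,\vartheta_r\in[0,1)$, and set
\[
\pi_j(t_j)=\lfloor Lt_j+\vartheta_j\rfloor\bmod q,\qquad
\rho(g)=a\sin\Big(\frac{2\pi}q\Big(g-\sum_j(\vartheta_j-\tfrac12)\Big)-\xi\theta\Big).
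\]
The function $\rho$ has mean zero on $\Z_q$ and takes values in $[-1/3,1/3]$.

For fixed $t$ and $\xi$, we have $\lfloor Lt_j+\vartheta_j\rfloor-\vartheta_j+\frac12=Lt_j+U_j$, where the $U_j$ are independent and uniform on $[-\frac12,\frac12]$. The argument of the sine in \eqref{eq:signal} is therefore
\[
\xi(z-\theta)+\Phi,\qquad\Phi=\frac{2\pi}q\Big(e+\sum_jU_j\Big).
\]
The law of $\Phi$ is symmetric and does not depend on $t$ or $\xi$. Admissibility gives $|\Phi|\le\pi/8$. So the signal is $a\mu\bar h$, where $\mu=\E\cos\Phi\in[1/2,1]$.

When $|\zeta|\le K/2$, we have $\xi^2/(2r)\ge\omega^2/(8r)\ge8\log\omega$. For fixed $\vartheta_j$ and $t_j\sim\gamma$, the Fourier series of the wrapped Gaussian bounds the density of $Lt_j+\vartheta_j$ modulo $q$ by
\[
\frac1q\Big(1+2\sum_{l\ge1}e^{-l^2\xi^2/(2r)}\Big)\le\frac{1+1/r}q .
\]
The same series computes the probabilities needed in Lemma~\ref{lem:balance}. Applying that lemma with $\kappa=1/r$ shows that
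\[
\psi=a\mu\,(1+1/r)^{-r}\,\Pi\bar h
\]
is $3$-plantable. The coefficient lies in $[a/6,a]$. For small enough $a$, both conclusions follow from \eqref{eq:wave} and \eqref{eq:mills}. \qed

\appendix

\section{Discussion}\label{app:discussion}

\subsection{Further consequences}

\paragraph{Convex sets of bounded surface area.} By a theorem of Nazarov (see \cite{KOS}), an intersection of $k$ halfspaces has Gaussian surface area $O(\sqrt{\log(2k)})$. Take $k=\lfloor e^{c\Gamma^2}\rfloor$ with $C\le\Gamma\le\sqrt{\log n}$. Theorem~\ref{thm:main} then holds for convex sets of surface area at most $\Gamma$, with $D=\Gamma^2/\eps^2$. This nearly matches the exponent $O(\Gamma^2\log(1/\eps)/\eps^2)$ of \cite{PSW}.

\paragraph{Fixed $k$ and $\eps$.} The factor $\log(D\log n)$ in Theorem~\ref{thm:main} comes only from Lemma~\ref{lem:sparse}. Suppose instead that, for each fixed $r$ and some admissible $q$ and $\nu$, solving $\SLWE$ with constant advantage takes time $w^{\Omega(r)}$. The same proof then gives the lower bound $n^{\Omega(D/\log^3D)}$ for all fixed $k$ and $\eps\le0.49$ with $D\ge C$.

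\subsection{What remains open}

Our facets use disjoint coordinates, so the exponent stops growing once $k$ exceeds $\poly(n)$. The SQ bound of \cite{HSSV} extends to $k=2^{n^{\Omega(1)}}$. For the same reason, for convex sets that depend on an $m$-dimensional subspace we obtain an exponent of about $\log m$ at constant $\eps$, while the SQ exponent is about $\sqrt m$. Finally, Theorem~\ref{thm:weak} at sparsity $r$ reaches $\OPT=k^{-\Omega(1/r)}$, while the SQ bound holds with $\OPT$ about $k^{-0.49}$. We do not know whether these three gaps can be closed under LWE.

\section{From LWE to sparse-secret LWE (Proof of Lemma~\ref{lem:sparse})}\label{app:lwe}

The argument follows the method of \cite{GKPV,Mic,GVV}.

\paragraph{Parameters.} Let $\ell$ be the largest integer with $(2\ell^6)^{2\ell}\le w^{r/2}$. Then $\ell\log\ell=\Theta(r\log n)$, which gives the stated order of $\ell$. Since $r\le n^{0.01}$, we have $(2r^6)^2\le w^{1/2}$, and hence $\ell\ge r$. Take $q$ and $\chi$ from the definition of $\LWE_\ell$, so that $q\le2\ell^6\le n$. Then
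\begin{equation}\label{eq:entropy}
q^{\ell+r}\le w^{r/2},\qquad q^\ell=n^{\Omega(r)}.
\end{equation}
Let $\nu$ be the law of a sum of $r$ independent draws from $\chi$. It is symmetric, and its values are at most $r\ell^2\le q/(8r^2)$ in absolute value. So the parameters are admissible.

\paragraph{A few noiseless columns do not help.} Let $h\le r$ and $h\le M\le n$, and draw uniform $d_1,\dots,d_M\in\Z_q^{\ell+r}$. Form an $N\times M$ array in which each row uses a fresh uniform $a\in\Z_q^{\ell+r}$. Entry $i$ of the row is $\langle a,d_i\rangle$ if $i\le h$, and $\langle a,d_i\rangle+e_i$ with a fresh $e_i\sim\chi$ if $i>h$. We claim that a test distinguishing this array from uniform with advantage $\delta$ yields a distinguisher for $\LWE_\ell$ with advantage at least $(\delta-q^{-\ell})/N$.

The vectors $d_1,\dots,d_h$ are linearly independent except with probability $q^{-\ell}$. When they are independent, a change of basis lets us assume that $d_i$ is the $(\ell+i)$th unit vector for $i\le h$. The vector $a$ and the other $d_i$ remain uniform. Split vectors as $a=(a',a'')\in\Z_q^\ell\times\Z_q^r$. A row now consists of $a''_1,\dots,a''_h$ and the values
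\[
\big(\langle a',d_i'\rangle+e_i\big)+\langle a'',d_i''\rangle,\qquad i>h .
\]
Given LWE challenges $(d'_i,b_i)$, substitute $b_i$ for the bracketed term and sample everything else. This produces an honest row if the challenges are LWE samples, and a uniform row if they are uniform. Other honest rows can be generated from the $d_i$. A hybrid over the $N$ rows proves the claim.

\paragraph{An intermediate distribution.} Let the given distinguisher use $N\le S$ samples. Define a distribution $\mathcal H$ on $N$ samples as follows. Draw $s\in[w]^r$ and vectors $d_{j,v}\in\Z_q^{\ell+r}$ uniformly, once. For each sample, draw a fresh uniform $a$ and fresh errors $e_{j,v}\sim\chi$, and output
\[
u_{j,v}=\langle a,d_{j,v}\rangle+e_{j,v},\qquad b=\Big\langle a,\sum_jd_{j,s_j}\Big\rangle .
\]

First compare $\mathcal H$ with structured samples. Draw $s$, and apply the claim with $h=r$, taking the noiseless entries to be $y_j=\langle a,d_{j,s_j}\rangle$. From a row, form a sample by setting $b=\sum_jy_j$ and $u_{j,s_j}=y_j+e_j$ with fresh $e_j\sim\chi$, and copying the other entries. The honest array yields $\mathcal H$. The uniform array yields a uniform table $u$ that is independent of the $e_j$, with $b=\sum_ju_{j,s_j}-\sum_je_j$. This is a structured sample.

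Next compare $\mathcal H$ with uniform samples. The secret enters $\mathcal H$ only through $d_0=\sum_jd_{j,s_j}$. For two distinct secrets, the difference of these sums is uniform, so $s\mapsto d_0$ is a universal hash function. By the leftover hash lemma \cite{HILL}, replacing $d_0$ by an independent uniform vector changes the joint law of $((d_{j,v}),d_0)$ by at most
\[
\sqrt{q^{\ell+r}/w^r}\le w^{-r/4}
\]
in total variation. After this replacement, the samples form the array of the claim with $h=1$.

Let $\delta'$ be the larger of the two resulting LWE advantages. By the triangle inequality,
\[
1/n\le2N\delta'+2q^{-\ell}+w^{-r/4}.
\]
By \eqref{eq:entropy} and $r\ge C$, the last two terms sum to at most $1/(2n)$. Hence $\delta'\ge1/(4nS)$. Both distinguishers run in time $(nS)^{O(1)}$. \qed

\end{document}
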